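\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal A}
\newcommand{\uN}{\underline N}
\newcommand{\uI}{\underline I}
\newcommand{\sect}[1]{\bigskip\begin{center}{\bf #1}\end{center}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\QED}{\hfill Q.E.D.\par}
\begin{document}

\begin{center}
{\bf On the Optimal Elimination Rate of a Multi-Clone Tumor under Targeted
Chemotherapy with a Potent, Rapidly Cleared Drug}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}

We study a reaction-diffusion model for normal cells, immune cells, a drug and
finitely many tumor clones, with constant kinetic parameters, space-dependent
motilities and no mutation. We identify an explicit number $\Gamma$, the value of
a zero-sum game, which determines the best long-time effect of a treatment. If
$\Gamma<0$, no space-time dosage eliminates the tumor without destroying the
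normal cells. If $\Gamma>0$, no dosage which preserves the normal cells makes the
tumor decay at an exponential rate above $\Gamma$. Every lower rate is reached by
a periodic dosage, provided that the drug is sufficiently potent, is cleared
sufficiently fast and may be injected anywhere, and that the initial state is
nearly healthy. The drug may be more toxic to normal cells than to every clone.
In a sufficiently large tissue, the same rates are reached while any prescribed
fraction, less than one, of the normal and immune cells is kept at all times.
When a second explicit number is positive, tumors of any size can be treated after
an unconstrained initial phase. We also determine the closure of the joint range
of the periodic-parabolic principal eigenvalues for finitely many constant
diffusion rates.

\sect{1. Introduction}

A chemotherapeutic drug kills healthy cells along with tumor cells. Moreover, a
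tumor usually contains several clones, some of which tolerate the drug better than
the surrounding tissue does. A basic question for a mathematical model is
therefore the following. If the place and time of injection can be chosen freely,
which tumors can be eliminated while the normal and immune cells are preserved,
and how fast?

De Pillis and Radunskaya \cite{DR} studied optimal treatment for an ODE model of
normal, tumor and immune cells. Ansarizadeh-Singh-Richards \cite{ASR} added
diffusion in one space dimension and found numerically that the place of injection
matters. Yin \cite{Y} considered the system in any dimension. He obtained
well-posedness, decay of tumors with a small growth rate, and existence of an
optimal dosage under integral constraints on the normal and immune cells.
Morgan-Tang-Yin \cite{MTY} treated injection through the boundary, imposed such
constraints at every time, and derived optimality conditions. Their elimination
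theorem assumes that the tumor growth rate is small during part of each treatment
interval. Liu-Yin \cite{LY} added Allee effects and compared pulsed schedules
numerically. Related controllability problems for two competing species are
studied in \cite{AZ,SZ}. These works do not determine the best elimination rate
compatible with the constraints.

We consider the model of \cite{Y} with $m\ge1$ clones $T_1,\dots,T_m$ and total
tumor density $T=\sum_jT_j$. The immune source is constant, and the healthy levels
of normal cells $N$ and immune cells $I$ are scaled to one. With
$\A_iz=\nabla\cdot(d_i(x)\nabla z)$, the system in $\Omega\times(0,\infty)$ is
\begin{align}
N_t&=\A_0N+N\Big[r_0(1-N)-\sum_lc_lT_l-a_0W\Big],\tag{1.1}\\
(T_j)_t&=\A_jT_j+T_j\Big[r_j-\sum_lb_{jl}T_l-e_jI-h_jN-a_jW\Big],\tag{1.2}\\
I_t&=\A_II+k_1(1-I)+\frac{\rho_0IT}{\alpha_0+T}-c_IIT-a_IWI,\tag{1.3}\\
U_t&=\A_UU+v(x,t)-k_2U,\qquad W=\sigma(1-e^{-U}).\tag{1.4}
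\end{align}
Here $U$ is the drug concentration, $v\ge0$ is the dosage, $\sigma$ is the potency
and $k_2$ is the clearance rate. Changing $\sigma$ does not change the selectivity
ratios $a_j/a_0$. All unknowns have zero normal derivative on $\partial\Omega$, and
\[
(N,T_j,I,U)(x,0)=(N_0(x),T_{j0}(x),I_0(x),0).\tag{1.5}
\]
The model in \cite{Y} also contains a switch which stops the injection where $N$
is low. Our impossibility results cover that case, since the switch can be
absorbed into $v$. Our dosages do not obey such a pointwise switch. We use instead
the integral constraints of \cite{MTY}:
\[
\int_\Omega N\,dx\ge(1-\varepsilon)|\Omega|,\qquad
\int_\Omega I\,dx\ge(1-\varepsilon)|\Omega|\qquad\mbox{for all }t\ge0.\tag{1.6}
\]

Let $g_j=r_j-e_j$ be the growth rate of clone $j$ net of the baseline immune
response. Let $S\subset\mathbb R^m$ be the compact set formed by the vectors
\[
\Big(\frac{r_0a_j}{a_0}\Big)_j,\quad
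\Big(\frac{r_0d_j(x)}{d_0(x)}\Big)_j,\quad
\Big(\frac{r_0d_0(x)}{d_j(x)}\Big)_j,\quad (h_j)_j,
\qquad x\in\bar\Omega.\tag{1.7}
\]
They represent four ways of acting on the tumor: poisoning it, confining the cells
to a small refuge near $x$, forcing them to follow a moving refuge near $x$, and
letting the normal cells compete. With $p$ ranging over probability vectors, define
\[
\Gamma=\min_p\max_{s\in S}\sum_jp_j(s_j-g_j)
=\max_{s\in\,{\rm conv}\,S}\ \min_j(s_j-g_j).\tag{1.8}
\]
The second equality is the minimax theorem. Let $\Gamma_0\le\Gamma$ be the value
obtained when every $h_j$ is replaced by zero.

Our main result is that these four ways exhaust what a dosage can do, and that
they can be combined without loss. No dosage which keeps the normal cells from
dying out gives a tumor decay rate above $\max\{\Gamma,0\}$ (Theorem 2.2). For a
sufficiently potent and rapidly cleared drug, every rate in $(0,\Gamma)$ is reached
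from nearly healthy initial states. In a sufficiently large tissue this can be done
under (1.6), however small $\varepsilon$ is (Theorem 4.1). Thus these constraints do
not lower the optimal rate in the large-tissue limit. By contrast, for small
$\varepsilon$ they prevent any spatially uniform dosage from eliminating an invading
clone. If $\Gamma_0>0$, an unconstrained initial phase removes the restriction on
the initial state.

Several ingredients come from earlier work. The functional in Lemma 2.1 is a
multi-species version of the quotient functionals used for the Gierer-Meinhardt
system \cite{MT,J}. The losses caused by a small habitat and by a moving habitat
are classical; see Skellam \cite{Sk}, Berestycki et al.\ \cite{B}, and
Potapov-Lewis \cite{PL}, who also studied their effect on competition. A moving
band of treatment was used against a bistable species by
Almeida-L\'eculier-Vauchelet \cite{ALV}. Our contribution is the exact value (1.8)
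for several clones in a nonuniform tissue, its attainment under (1.6), and the
description of the joint range of principal eigenvalues in Theorem 3.3.

Section 2 proves the bound for arbitrary dosages. Section 3 analyzes a single drug
pulse. Section 4 constructs the nearly optimal dosages, and Section 5 discusses
the scope of the results.

\sect{2. An A Priori Estimate for Arbitrary Dosages}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Equations in $\Omega$ always
carry the Neumann condition. We work under the following hypotheses.

\medskip\noindent
H(2.1): $\Omega\subset\mathbb R^n$, $n\ge1$, is bounded, connected and smooth. All
diffusion coefficients are smooth and positive on $\bar\Omega$.

\medskip\noindent
H(2.2): The constants $r_j,a_j$ $(0\le j\le m)$, $b_{jj}$, $k_1,k_2,\sigma,\alpha_0$
are positive. The other kinetic constants are nonnegative.

\medskip\noindent
H(2.3): The dosage $v\ge0$ is measurable and bounded on bounded time intervals. The
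initial data are continuous and nonnegative, and none of $N_0,T_{10},\dots,T_{m0}$
vanishes identically.

\medskip
The equation for $U$ is linear, and each of the other reaction terms is bounded
above by an affine function of its own unknown. Hence standard theory \cite{LSU}
gives a unique global nonnegative solution, with $N,T_j>0$ on $\bar\Omega$ for
$t>0$. With $\bar r=\max_jr_j$, comparison with the heat equation gives
\[
\|T(t)\|_\infty\le
\begin{cases}
me^{\bar r(t-t_0)}\|T(t_0)\|_\infty,&t\ge t_0,\\
Ce^{\bar r(t-t_0)}\|T(t_0)\|_1,&t\ge t_0+1.
\end{cases}\tag{2.1}
\]
The same bounds hold for $N$.

\head{Lemma 2.1.} Let $\mu_1,\dots,\mu_m\ge0$ satisfy $\mu:=\sum\mu_j<1$ and
\[
\sum_j\mu_jd_j(x)\le d_0(x),\qquad
\sum_j\frac{\mu_j}{d_j(x)}\le\frac1{d_0(x)}\qquad\mbox{in }\Omega.\tag{2.2}
\]
For $t\ge t_0$, let $z_0,\dots,z_m$ be positive strong solutions of
$(z_j)_t=\A_jz_j+F_jz_j$, where the $F_j$ are bounded on bounded time intervals and
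$F_0-\sum\mu_jF_j\le K$ for a real constant $K$. Put $q=2/(1-\mu)$ and
\[
E(t)=\int_\Omega\Big(z_0\prod_{j=1}^mz_j^{-\mu_j}\Big)^qdx.
\]
Then $E'\le qKE$, and
\[
\|z_0(t)\|_1\le\big(|\Omega|E(t_0)\big)^{1/q}e^{K(t-t_0)}
\prod_{j=1}^m\|z_j(t)\|_1^{\mu_j}.\tag{2.3}
\]

\head{Proof.} Let $w=\ln z_0-\sum\mu_j\ln z_j$ and $X_j=\nabla\ln z_j$. We have
$(\ln z_j)_t=\nabla\cdot(d_jX_j)+d_j|X_j|^2+F_j$. Integration by parts gives
\[
E'=q\int_\Omega e^{qw}\Big(Q+F_0-\sum\mu_jF_j\Big)dx,
\]
where
\[
Q=d_0\big(|X_0|^2-q\nabla w\cdot X_0\big)
-\sum\mu_jd_j\big(|X_j|^2-q\nabla w\cdot X_j\big).
\]
In terms of $Y_j=X_j-\frac q2\nabla w$,
\[
Q=d_0|Y_0|^2-\sum\mu_jd_j|Y_j|^2-\frac{q^2}4\Big(d_0-\sum\mu_jd_j\Big)|\nabla w|^2.
\]
The choice of $q$ gives $Y_0-\sum\mu_jY_j=(1-\frac q2(1-\mu))\nabla w=0$. By the
Cauchy-Schwarz inequality,
\[
d_0|Y_0|^2\le d_0\Big(\sum\frac{\mu_j}{d_j}\Big)\sum\mu_jd_j|Y_j|^2.
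\]
Thus (2.2) yields $Q\le0$ and $E'\le qKE$. Finally, write
$z_0=1\cdot e^w\prod z_j^{\mu_j}$. Since $1/q+1/q+\mu=1$, H\"older's inequality
gives (2.3).\QED

\head{Theorem 2.2.} Assume H(2.1)-H(2.3), with any drug and any dosage. Suppose
that $\limsup_{t\to\infty}\|N(t)\|_1>0$. Then
\[
\liminf_{t\to\infty}\Big(-\frac1t\ln\|T(t)\|_1\Big)\le\max\{\Gamma,0\}.\tag{2.4}
\]
If $\Gamma<0$, then $\limsup_{t\to\infty}\|T(t)\|_\infty\ge\delta_1$, where
$\delta_1>0$ is independent of $v,\sigma,k_2,d_U$ and the initial data.

\head{Proof.} Fix $\delta>0$ and a minimizer $p$ in (1.8). Define $\kappa$ and
$\mu_j$ by
\[
r_0\kappa=\max_{s\in S}p\cdot s+\frac\delta2,\qquad \mu_j=\frac{p_j}\kappa.
\]
Since $(\sum p_jd_j/d_0)(\sum p_jd_0/d_j)\ge1$, we have $\kappa>1$. By (1.7), the
inequalities (2.2) hold, together with $\sum\mu_ja_j\le a_0$ and
$\sum\mu_jh_j\le r_0$. Let $F_0,F_j$ be the brackets in (1.1) and (1.2). Then
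\begin{align}
F_0-\sum\mu_jF_j={}&\frac{\Gamma+\delta/2}\kappa
-\Big(r_0-\sum\mu_jh_j\Big)N-\Big(a_0-\sum\mu_ja_j\Big)W\notag\\
&+\sum_l\Big(\sum_j\mu_jb_{jl}-c_l\Big)T_l+\sum\mu_je_j(I-1).\tag{2.5}
\end{align}
Suppose that $\limsup\|T\|_\infty<\delta_1$ with $\delta_1$ small. By (1.3),
$\limsup\|I\|_\infty\le k_1/(k_1-\rho_0\delta_1/\alpha_0)$. We may therefore choose
$\delta_1$, independently of the drug, dosage and data, so that (2.5) is at most
$(\Gamma+\delta)/\kappa$ for large $t$. Lemma 2.1 then gives
\[
\|N(t)\|_1^\kappa\le Ce^{(\Gamma+\delta)t}\|T(t)\|_1
\qquad\mbox{for large }t.\tag{2.6}
\]

If $\Gamma<0$, take $\delta=-\Gamma/2$. Then (2.6) forces $\|N\|_1\to0$, a
contradiction. This proves the last assertion. If the left side of (2.4) is
positive, then $\|T\|_\infty\to0$ by (2.1), so (2.6) holds for every $\delta>0$.
Evaluating it along times at which $\|N\|_1$ stays away from zero proves (2.4).\QED

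\medskip
The next result shows that $\Gamma>0$ alone cannot guarantee success from every
initial state.

\head{Corollary 2.3.} Suppose $\Gamma_0<0$, $\rho_0\le\alpha_0c_I$ and
$c_l\ge b_{jl}$ for all $j,l$. Fix $I_0\le1$ and $T_{j0}>0$ on $\bar\Omega$. If
$\|N_0\|_\infty$ is small enough, then $N\to0$ for every drug and dosage.

\head{Proof.} By comparison, $I\le1$ and $T$ is bounded independently of the
treatment. Choose $p,\kappa$ as above for the game defining $\Gamma_0$, with
$\delta=-\Gamma_0/2$. The calculation (2.5) now gives
$F_0-\sum\mu_jF_j\le\Gamma_0/(2\kappa)+N\max_jh_j$. This is at most
$\Gamma_0/(4\kappa)$ while $N$ is below a fixed positive level. During that time,
(2.3) and (2.1) give
$\|N(t)\|_\infty\le C\|N_0\|_\infty e^{\Gamma_0t/(4\kappa)}$.
For small $N_0$, that level is never reached.\QED

\sect{3. Linear Analysis of a Drug Pulse}

Let $X_t$ be the reflected diffusion in $\bar\Omega$ with generator $\A_j$. For a
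bounded measurable $V$ on $\bar\Omega\times[0,P]$, set
\[
\Lambda_j[V]=\max_{x\in\bar\Omega}\mathbf E_x\exp\int_0^PV(X_t,t)\,dt.
\]
By the Feynman-Kac formula \cite{F}, the expectation is the continuous function
$\Psi(x,0)$, where $-\Psi_t=\A_j\Psi+V\Psi$ and $\Psi(\cdot,P)=1$. Testing against
$\Psi$ shows that
\[
z\ge0,\quad z_t\le\A_jz+Vz\quad\Longrightarrow\quad
\|z(P)\|_1\le\Lambda_j[V]\,\|z(0)\|_1.\tag{3.1}
\]

\head{Lemma 3.1.} Let $\mathcal K$ be relatively open in $\bar\Omega\times(0,P)$.
Suppose that, for every $x\in\bar\Omega$,
\[
\mathbf E_x\Big[\exp\int_0^PV(X_t,t)\,dt\ ;\ (X_t,t)\notin\mathcal K
\mbox{ for all }t\Big]<\Lambda.
\]
Then $\Lambda_j[V-a_jM1_{\mathcal K}]<\Lambda$ for all large $M$.

\head{Proof.} A continuous path which enters $\mathcal K$ spends positive time
there. Hence the continuous functions $\Psi_M(\cdot,0)$ associated with
$V-a_jM1_{\mathcal K}$ decrease to the displayed expectation. The increasing open
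sets $\{\Psi_M(\cdot,0)<\Lambda\}$ cover the compact set $\bar\Omega$, so one of
them equals $\bar\Omega$.\QED

\medskip
Let $\lambda$ be the first Dirichlet eigenvalue of $-\Delta$ in the unit ball, and
let $\varphi$ be its eigenfunction with $\varphi(0)=\max\varphi=1$. Given
$\alpha,\beta,\gamma,\ell,A>0$, a point $y_0$ and a unit vector $\xi$, put
\[
\tau=\frac{\ell^2}{4\gamma A},\qquad
\rho=\frac\ell A\Big(\frac\lambda{4\beta\gamma}\Big)^{1/2}.
\]
The {\em tube} is the set $\{|x-y_0-\ell t\xi/\tau|\le\rho,\ 0\le t\le\tau\}$. A
{\em pulse} applies $W=\alpha A/\tau$ inside the tube and a very large $W$ around it.

\head{Lemma 3.2.} Fix $\alpha,\beta,\gamma,a,d_*,\delta>0$ and put
$f=\alpha a+\beta d_*+\gamma/d_*$. There is $\eta>0$, and for each $\ell>0$ there is
$A_0$, with the following property. Suppose $B(y_0,3\ell)\subset\Omega$,
$\A=\nabla\cdot(d\nabla)$, and $|d-d_*|+\ell|\nabla d|\le\eta$ in this ball. For
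$A\ge A_0$ we have $\tau<1$, $\rho<\ell$, and:

(i) From any starting point, the diffusion generated by $\A$ satisfies
\[
e^{-a\alpha A}\,\mathbf P_x(\mbox{the path lies in the tube on }[0,\tau])
\le e^{-(f-\delta)A}.
\]

(ii) If $z\ge0$, $z_t\ge\A z-(a\alpha A/\tau)z$ in the tube, and $z(\cdot,0)\ge z_*$
on $B(y_0,\rho)$, then
\[
\int_{B(y_0+\ell\xi,\rho)}z(x,\tau)\,dx\ge z_*e^{-(f+\delta)A}.
\]
The constants $\eta,A_0$ do not otherwise depend on $\Omega$ or $d$.

\head{Proof.} In the variables $y=(x-y_0-\ell t\xi/\tau)/\rho$ and $t'=t/\rho^2$,
the tube becomes $\{|y|\le1,\ 0\le t'\le\beta A/\lambda\}$. Put
\[
{\bf b}=\frac{\rho\ell}\tau\xi=2\Big(\frac{\lambda\gamma}\beta\Big)^{1/2}\xi,
\qquad
\mathcal L_\pm=d\Delta_y+(\pm{\bf b}+\rho\nabla_xd)\cdot\nabla_y.
\]
The equation $z_t=\A z$ becomes $z_{t'}=\mathcal L_+z$, and the transformed
diffusion has generator $\mathcal L_-$. The coefficients differ from those of
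$d_*\Delta\pm{\bf b}\cdot\nabla$ by at most $\eta$. The principal Dirichlet
eigenvalue of $-(d_*\Delta\pm{\bf b}\cdot\nabla)$ is
$\lambda_*=d_*\lambda+|{\bf b}|^2/(4d_*)$, and
\[
\lambda_*\beta A/\lambda=(\beta d_*+\gamma/d_*)A.
\]
Set $\delta_*=\delta\lambda/(2\beta)$.

For (i), take $\psi=e^{{\bf b}\cdot y/(2d_*)}\varphi(y/(1+\nu))$ with $\nu>0$. This
function is positive on the closed unit ball. Choosing first $\nu$ and then $\eta$
small gives $\mathcal L_-\psi\le-(\lambda_*-\delta_*)\psi$ there. Thus
$e^{(\lambda_*-\delta_*)t'}\psi$, evaluated along the diffusion, is a
supermartingale until the exit time. The probability of remaining in the ball is
therefore at most $Ce^{-(\lambda_*-\delta_*)\beta A/\lambda}$. This proves (i) for
large $A$.

For (ii), take $\psi=e^{-{\bf b}\cdot y/(2d_*)}\varphi(y)$. Then
\[
\mathcal L_+\psi^{1+\nu}\ge(1+\nu)\psi^{\nu-1}
\big[-\lambda_*\psi^2-C\eta+\nu d|\nabla\psi|^2\big].
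\]
By Hopf's lemma, $\psi^2+|\nabla\psi|^2$ has a positive minimum on the closed ball.
Choosing first $\nu$ and then $\eta$ small, we obtain
\[
\mathcal L_+\psi^{1+\nu}\ge-(1+\nu)(\lambda_*+\nu)\psi^{1+\nu}
\ge-(\lambda_*+\delta_*)\psi^{1+\nu}.
\]
Comparison gives
$z\ge cz_*e^{-a\alpha At/\tau}e^{-(\lambda_*+\delta_*)t'}\psi^{1+\nu}$.
The final mass is at least $cz_*\rho^ne^{-(f+\delta/2)A}$. Since $\rho$ is a
constant multiple of $1/A$, this proves (ii) for large $A$.\QED

\medskip
Lemmas 2.1 and 3.2 fit together exactly. We first show this for the linear problem
with constant $d_j$. For a bounded time-periodic $W$, let $\lambda_j(W)$ be the
principal eigenvalue of $\partial_t-d_j\Delta+a_jW$. Equivalently,
$\lambda_j(W)=-\lim_{t\to\infty}t^{-1}\ln\|z_j(t)\|_1$, where
$(z_j)_t=d_j\Delta z_j-a_jWz_j$ and $z_j(\cdot,0)=1$.

\head{Theorem 3.3.} Let $a_j,d_j$ $(1\le j\le m)$ be positive constants. For
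$u\in[0,\infty)^m$ the following are equivalent.

(a) $u$ is a limit of vectors $(\lambda_j(W))_j$, where each $W\ge0$ is bounded and
time-periodic, with arbitrary period.

(b) For every $i$, we have $\sum_j\mu_ju_j\le u_i$ whenever $\mu_j\ge0$ and
\[
\sum\mu_ja_j\le a_i,\qquad\sum\mu_jd_j\le d_i,\qquad
\sum\mu_j/d_j\le1/d_i.\tag{3.2}
\]

(c) There are $\alpha_i,\beta_i,\gamma_i\ge0$ such that
$u_j=\min_{1\le i\le m}(\alpha_ia_j+\beta_id_j+\gamma_i/d_j)$ for every $j$.

\head{Proof.} The conditions (3.2) imply $\sum\mu_j\le1$. Multiply the $\mu_j$ by a
factor less than one, apply Lemma 2.1 with $z_0=z_i$ and $K=0$, and let the factor
tend to one. This gives $\sum\mu_j\lambda_j(W)\le\lambda_i(W)$, so (a) implies (b).

Under (b), the maximum of $\sum\mu_ju_j$ subject to (3.2) is $u_i$. Linear
programming duality gives $\alpha_i,\beta_i,\gamma_i\ge0$ with
$\alpha_ia_j+\beta_id_j+\gamma_i/d_j\ge u_j$ for all $j$, and equality for $j=i$.
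This is (c).

Assume (c). By approximation, all $\alpha_i,\beta_i,\gamma_i$ may be taken positive.
Place the $m$ corresponding tubes in disjoint balls, with
$\ell_i=\ell\sqrt{\gamma_i}$ and $\ell$ small. They have a common duration $\tau$.
For $0<t<\tau$, put $W=\alpha_iA/\tau$ in tube $i$ and $W=M$ elsewhere. Put $W=0$
for $\tau<t<A$, and extend with period $A$. A path which avoids the complement of
the tubes during $(0,\tau)$ stays in a single tube. Lemmas 3.1 and 3.2(i) give
$\lambda_j(W)\ge u_j-2\delta$ for large $A$ and then large $M$. Lemma 3.2(ii), in a
minimizing tube, and positivity of the Neumann heat kernel give
$z_j(\cdot,A)\ge ce^{-(u_j+\delta)A}$, with $c$ independent of $A,M$. Hence
$\lambda_j(W)\le u_j+2\delta$ for large $A$.\QED

\head{Corollary 3.4.} For distinct constants $d_1,\dots,d_m>0$, the vectors of
principal eigenvalues of $\partial_t-d_j\Delta+V$ are dense in $\mathbb R^m$ as $V$
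ranges over bounded time-periodic functions of arbitrary sign and period.

\head{Proof.} Take $a_j=1$. Adding a constant to $V$ shifts all eigenvalues
equally, so it suffices to approximate $u\ge0$ up to such a shift. For large $C$,
\[
\min_i\big[u_i+C(d_j/d_i+d_i/d_j)\big]=u_j+2C,
\]
and Theorem 3.3 applies.\QED

\head{Remark 3.1.} For time-independent $V$ the eigenvalue is nondecreasing in the
diffusion rate. This is known to fail for periodic $V$; see \cite{HMP,LL}, and
\cite{LLW} for recent nonperiodic results. Corollary 3.4 shows that every strict
ranking of finitely many diffusion rates occurs.

\sect{4. The Optimal Elimination Rate}

By the {\em tissue of size $L$} we mean the domain $L\Omega$ with diffusion
coefficients $d_i(x/L)$. The numbers $\Gamma$ and $\Gamma_0$ do not depend on $L$.

\head{Theorem 4.1.} Assume H(2.1)-H(2.3). Let $0<\Gamma'<\Gamma$,
$0<\varepsilon<1$ and $\theta=1-\varepsilon/2$.

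(i) There are $P,\sigma_0,k_0,\delta_0>0$ with the following property. For
$\sigma\ge\sigma_0$ and $k_2\ge k_0$ there is a smooth dosage $v\ge0$, periodic with
period $P$ for $t\ge P$, such that all solutions with $N_0,I_0\ge\theta$ and
$T(\cdot,0)\le\delta_0$ satisfy
\[
\|T(t)\|_\infty\le Ce^{-\Gamma't},\qquad
N(\cdot,lP),\ I(\cdot,lP)\ge\theta\quad(l=0,1,\dots).\tag{4.1}
\]

(ii) There is $L_0$ such that, in the tissue of any size $L\ge L_0$, statement (i)
holds with the additional conclusion (1.6) on $L\Omega$. The constants in (i) may
depend on $L$.

(iii) Suppose $\Gamma_0>0$. In both (i) and (ii), $\sigma_0,k_0$ can be chosen so
that, for arbitrary initial data, a finite preliminary treatment leads to a time
$t_1$ from which the respective conclusions hold, with $t_1$ as the new origin of
time.

\medskip
We first design $W$ and afterwards recover $v$. For a bounded measurable $W\ge0$ on
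$\bar\Omega\times[0,P]$ and $\omega\ge0$, consider
\[
\begin{aligned}
\uN_t&=\A_0\uN+\uN\,[r_0(1-\uN)-a_0W-\omega],&\uN(\cdot,0)&=\theta,\\
\uI_t&=\A_I\uI+k_1(1-\uI)-(a_IW+\omega)\uI,&\uI(\cdot,0)&=\theta.
\end{aligned}\tag{4.2}
\]
Both solutions lie in $[0,1]$. Until the proof of Theorem 4.1 we take $\omega=0$.
We call $W$ a {\em cycle} of length $P$ if $\uN(\cdot,P),\uI(\cdot,P)>\theta$ on
$\bar\Omega$. Its {\em multipliers} are
\[
\Lambda_j=\Lambda_j[r_j-e_j\uI-h_j\uN-a_jW].
\]
The cycle is {\em safe} if the spatial averages of $\uN$ and $\uI$ exceed
$1-\varepsilon$ throughout $[0,P]$. By comparison and the Markov property, a
concatenation of cycles is a cycle whose multipliers are at most the products of
the individual ones. A concatenation of safe cycles is safe.

For the next two lemmas, fix $x_0\in\Omega$ and $\alpha,\beta,\gamma,\delta>0$ such
that
\[
f_j:=\alpha a_j+\beta d_j(x_0)+\frac\gamma{d_j(x_0)}\quad(0\le j\le m),
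\qquad f_0+\delta<r_0.\tag{4.3}
\]

\head{Lemma 4.2.} For every large $P$ there is a cycle of length $P$ with
\[
\Lambda_j\le e^{(g_j-f_j+4\delta)P},\qquad j=1,\dots,m.\tag{4.4}
\]

\head{Proof.} Take $y_0=x_0$, $A=P$, and $\ell$ so small that Lemma 3.2 applies to
$d_0,\dots,d_m$. For $0<t<\tau$ put $W=\alpha A/\tau$ in the tube and $W=M$ outside
it. Afterwards put $W=0$.

Since $\uN\le1$, Lemma 3.2(ii) applies to $\uN$. Positivity of the Neumann heat
kernel then gives $\uN(\cdot,\tau+1)\ge ce^{-(f_0+\delta)P}$. Comparison with ODEs
yields
\[
\frac1{\uN(\cdot,P)}\le1+Ce^{(f_0+\delta-r_0)P},\qquad
\uI(\cdot,t)\ge1-e^{-k_1(t-\tau)}\quad(t\ge\tau),
\]
uniformly in $M$. Thus $W$ is a cycle for large $P$. To estimate $\Lambda_j$, discard
the term $-h_j\uN$ and use this lower bound for $\uI$. By Lemma 3.2(i), paths lying
in the tube contribute at most $Ce^{(g_j-f_j+\delta)P}$. Lemma 3.1 gives (4.4) for
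large $P$ and then large $M$.\QED

\medskip
This cycle temporarily destroys almost all normal cells. To avoid that, we apply
the pulses inside a small region enclosed by a wall of drug. We then move the wall
across the tissue and let the purified population grow behind it.

\head{Lemma 4.3.} For every large $L$, and then every large $P$, the tissue of size
$L$ admits a safe cycle of length $P$ satisfying (4.4).

\head{Proof.} The parameters below are chosen in the order $R,A,L,t_*,J,M$.

\medskip\noindent{\em Step 1. Local lower bounds.}
Choose $0<\delta'<\varepsilon/2$ with $f_0+\delta<r_0(1-\delta')$ and
$e_j\delta'\le\delta$ for all $j$. Let $\Phi_y(x)=\varphi((x-y)/R)^2$ in $B(y,R)$,
extended by zero. For any positive smooth $d$, Young's inequality gives
\[
\nabla\cdot(d\nabla\Phi_y)\ge
-\Big(\frac{2d\lambda}{R^2}+\frac{|\nabla d|^2}{2d}\Big)\Phi_y
\quad\mbox{in }B(y,R).
\]
Fix $R\ge2$ so that $\A_0\Phi_y\ge-r_0\delta'\Phi_y$ and
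$\A_I\Phi_y\ge-k_1\delta'\Phi_y$ for all large $L$. Call a ball {\em free} while it
lies in $L\Omega$ and $W=0$ in it. In a free ball $B(y,R)$, the functions $z\Phi_y$
and $\hat z\Phi_y$ are subsolutions for $\uN$ and $\uI$ when $z,\hat z\ge0$ solve
\[
z'=r_0z(1-\delta'-z),\qquad \hat z'=k_1(1-(1+\delta')\hat z).\tag{4.5}
\]
Both positive equilibria exceed $\theta$. Call $y$ {\em healthy} when
$\uN,\uI\ge\theta\Phi_y$. A healthy point remains healthy while $B(y,R)$ is free.

We also use the interior lower bound for Dirichlet heat kernels \cite{Ar}. It
implies that, if $B(y,R+3)$ is free during $(t,t+1)$, then
\[
\uN(x,t+1)\ge c\int_{B(y,R+2)}\uN(x',t)\,dx',\qquad x\in B(y,R+2).\tag{4.6}
\]
Here $c>0$ depends only on $n,R$ and the upper and lower bounds of $d_0$.

\medskip\noindent{\em Step 2. Geometry.}
Let $D(x)$ be the infimum of the lengths of curves in $\Omega$ from $x_0$ to $x$.
It extends to a Lipschitz function on $\bar\Omega$. Since $|\nabla D|=1$ almost
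everywhere, its level sets have measure zero, and its distribution function is
uniformly continuous. Choose $0<\zeta<{\rm dist}(x_0,\partial\Omega)$ such that
\[
|\{u\le D\le u+3\zeta\}|\le\varepsilon|\Omega|/4\qquad\mbox{for all }u\ge0.
\]
Let $i_*$ be the first positive integer with $(i_*+2)\zeta>\max D$. The sets
$G_i=\{x\in\Omega:D<i\zeta\}$ are open and connected, and $G_1=B(x_0,\zeta)$. For
$1\le i\le i_*$ choose compact sets
\[
G_i'\subset G_i,\qquad E_i\subset\{x\in\Omega:D>(i+2)\zeta\},
\]
each omitting measure at most $\varepsilon|\Omega|/8$ from the indicated open set.
We take $G_i'$ connected and containing $x_0$. With $G_0'=\emptyset$,
\[
|G_{i-1}'\cup E_i|\ge\theta|\Omega|\quad(1\le i\le i_*),\qquad
|G_{i_*}'|\ge\theta|\Omega|.\tag{4.7}
\]
For large $L$, the $(R+3)$-neighborhoods of $LG_i'$ and $LE_i$ lie in the dilations
of the respective open sets.

\medskip\noindent{\em Step 3. The cycle.}
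There are $i_*$ stages, followed by a rest with $W=0$. During stage $i$ we put
$W=M$ on the wall
\[
\{x\in L\bar\Omega:\ i\zeta<D(x/L)<(i+2)\zeta\}.
\]
Stage 1 has length $JA+t_*$, and each later stage has length $t_*$. Divide
$[0,JA]$ into $J$ blocks of length $A$. At the start of each block we apply a pulse
with $y_0=Lx_0$ and $\ell=1$: we put $W=\alpha A/\tau$ in the tube and $W=M$ in the
rest of $\{D(x/L)<3\zeta\}$. Everywhere else $W=0$. Using open time intervals, the
set $\mathcal K$ on which we have put $W=M$ is relatively open. Lemma 3.2 applies
for large $L$, with $A_0$ independent of $L$.

\medskip\noindent{\em Step 4. Normal and immune cells.}
Suppose $\uN\ge\theta\Phi_{y_0}$ at the start of a block, as holds at $t=0$. By
Lemma 3.2(ii) and (4.6), one time unit after the pulse we have
$\uN\ge ce^{-(f_0+\delta)A}\Phi_{y_0}$. By (4.5), at the end of the block
$\uN\ge z\Phi_{y_0}$, where
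\[
\frac1z\le\frac1{1-\delta'}+Ce^{[f_0+\delta-r_0(1-\delta')]A}<\frac1\theta
\]
for large $A$, independently of $L$ and $M$. Hence $\uN\ge\theta\Phi_{y_0}$ at time
$JA$ and at all later times of the cycle.

During the last $t_*$ time units of stage $i$, all balls $B(y,R+3)$ with
$y\in LG_i'$ are free. Since $LG_i'$ is compact and connected, each of its points
can be joined to $y_0$ by a chain in $LG_i'$ with steps of length at most one. The
number of steps is bounded in terms of $L$. By (4.6) and (4.5), the inequality
$\uN\ge\theta\Phi_y$ passes from one point of the chain to the next in a fixed
time. The inequality $\uI\ge\theta\Phi_y$ follows in a fixed time from (4.5) with
$\hat z(0)=0$. Thus we can choose $t_*$, independently of $J,M$, so that all points
of $LG_i'$ are healthy at the end of stage $i$. They remain healthy because the
wall moves outward.

Points of $LE_i$ are healthy from time zero through stage $i$, since their balls
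have not been treated. By (4.7), at every time the averages of $\uN,\uI$ are at
least $\theta^2>1-\varepsilon$. Finally, positivity of the Neumann heat kernel and
ODE comparison give $\uN,\uI>\theta$ everywhere once the final rest has lasted a
time $t_{**}$, independent of $J,M$. Choosing its length in $[t_{**},t_{**}+A)$, we
obtain a safe cycle of any sufficiently large length $P$. The difference $P-JA$ is
bounded independently of $J,M$.

\medskip\noindent{\em Step 5. Tumor cells.}
A continuous path which avoids $\mathcal K$ stays on one side of the wall during
each stage. If it is outside in stage $i$, then
$D(X_t/L)\ge(i+2)\zeta>(i+1)\zeta$ at the end of that stage. It is therefore also
outside in stage $i+1$. In stage $i_*$ the outside is empty. Consequently every such
path is inside during stage 1, and it lies in the tube during all $J$ pulses.

At time $t'$ after a pulse, and until the end of its block, (4.5) gives
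\[
\uI\ge\max\{0,\ 1-\delta'-e^{-k_1t'}\}\quad\mbox{in }B(y_0,L\zeta-R).
\]
In the multiplier, replace $\uI$ by this bound there and by zero elsewhere, and
discard $-h_j\uN$. These replacements do not depend on $M$. A path leaves the tube
at a point of $\bar B(y_0,2)$. For fixed $A$, its probability of leaving
$B(y_0,L\zeta-R)$ within time $A$ tends to zero uniformly as $L\to\infty$, because
the coefficients of the diffusion are uniformly bounded. Hence its expected weight
over the remainder of the block is at most
\[
Ce^{(g_j+\delta)A}+e^{r_jA}o(1)\le2Ce^{(g_j+\delta)A}
\]
for large $L$, with $C$ independent of $A,L$. Together with Lemma 3.2(i), one block
contributes at most $e^{(g_j-f_j+3\delta)A}$ when $A$ is large. By the Markov
property, all paths avoiding $\mathcal K$ contribute at most
\[
e^{(g_j-f_j+3\delta)JA}\,e^{r_j(P-JA)}<e^{(g_j-f_j+4\delta)P}
\]
for large $P$. Lemma 3.1 now supplies $M$.\QED

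\head{Proof of Theorem 4.1.}
{\em Step 1. Combining cycles.}
By (1.8), there are finitely many $s^i\in S$ and weights $w_i>0$, with sum one,
such that
\[
\sum_iw_is^i_j-g_j>\Gamma'\qquad\mbox{for all }j.\tag{4.8}
\]
Every vector of the first three types in (1.7) is a limit of vectors
$(f_1,\dots,f_m)$ as in (4.3), with $f_0<r_0$. Replace those $s^i$ by such vectors,
preserving (4.8), and take $\delta$ small. For each of them use a cycle of length
$w_iP$, from Lemma 4.2 in case (i) and from Lemma 4.3 in case (ii).

For the vector $(h_j)_j$, use $W=0$ for a time $w_iP$. Then $\uN,\uI$ increase
exponentially fast from $\theta$ to one. This is a safe cycle with multipliers at
most $Ce^{(g_j-h_j)w_iP}$. For large $P$, concatenation gives a cycle with
\[
\Lambda_j<e^{-\Gamma'P},\qquad j=1,\dots,m.\tag{4.9}
\]
It is safe in case (ii).

Approximate $W$ boundedly and almost everywhere by nonnegative functions in
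$C_c^\infty(\Omega\times(0,P))$, and let $\omega\downarrow0$. By parabolic $L^q$
estimates, the solutions of (4.2) and the backward solutions defining $\Lambda_j$
converge uniformly. All required inequalities are strict. We may thus assume that
$W$ is smooth and compactly supported, and that they hold for some $\omega>0$ with
$k_1/(k_1+\omega)>\theta$. Denote the periodic extension of this function by $W_*$.

\medskip\noindent{\em Step 2. The dosage.}
Choose $\omega'>0$ with $(a_0+a_I)\omega'\le\omega/2$. For
$\sigma\ge\sigma_0:=2\max(W_*+\omega')$ put
\[
U_*=-\ln\Big(1-\frac{W_*+\omega'}\sigma\Big).
\]
This function satisfies the Neumann condition. Moreover, $\sigma U_*\ge\omega'$ and
$\sigma|(U_*)_t-\A_UU_*|\le C$, with $C$ independent of $\sigma$. Let $\chi(t)$ be
smooth and nondecreasing, with $\chi(0)=0$, and equal to one before $W_*$ first
becomes positive. Set
\[
v=\chi'U_*+\chi\big[(U_*)_t-\A_UU_*+k_2U_*\big].
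\]
Then $v\ge0$ for $k_2\ge k_0:=C/\omega'$, and the solution of (1.4) is
$U=\chi U_*$. The actual function $W$ therefore satisfies
$W_*\le W\le W_*+\omega'$.

\medskip\noindent{\em Step 3. The nonlinear system.}
Choose $\delta_2>0$ with $(c_I+\max_lc_l)\delta_2\le\omega/2$. Suppose that
$N,I\ge\theta$ at time $lP$ and that $T\le\delta_2$ on $[lP,(l+1)P]$. On this
interval, $N$ and $I$ dominate the time translates of the solutions of (4.2) for
$W_*$. Hence $N,I>\theta$ at time $(l+1)P$, and in case (ii) the constraints (1.6)
hold throughout the interval. By (3.1) and (4.9),
\[
\|T((l+1)P)\|_1\le e^{-\Gamma'P}\|T(lP)\|_1.\tag{4.10}
\]
We may assume $P\ge1$. By (2.1), $T\le C\delta_0$ on $[0,P]$, and
$T\le C\|T((l-1)P)\|_1$ on $[lP,(l+1)P]$ for $l\ge1$. For small $\delta_0$,
induction on $l$ therefore verifies the suppositions in every period. Then (4.10)
and (2.1) give (4.1). This proves (i) and (ii).

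\medskip\noindent{\em Step 4. Arbitrary initial data.}
Let $\Gamma_0>0$. Apply Step 1 with all $h_j$ replaced by zero and with the rate
$\Gamma_0/2$. This gives a second smooth cycle $W_0$, whose multiplier estimates
need no lower bound on $N$. Use common small constants
$\omega,\omega',\delta_0,\delta_2$ for both cycles, with $\delta_0\le\delta_2$. We
prescribe three preliminary phases, always adding the background $\omega'$.

First apply the constant $W=\max_j(r_j+1)/a_j$, switched on and off smoothly in unit
time. If it is maintained long enough, $T$ becomes arbitrarily small, while $N$
remains positive. Next apply only the background for a fixed time. As long as
$T\le\delta_2$, the function $I$ dominates the solution of
$z'=k_1-(k_1+\omega)z$, $z(0)=0$. We can thus arrange that $I\ge\theta$ and
$T\le\delta_0$ at the end of this second phase.

Then repeat $W_0$. The argument of Step 3 shows that $T\le\delta_2$, $T\to0$, and
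$I\ge\theta$ at the end of each period. For $0<\vartheta\le1$, the function
$\vartheta\uN$ is a subsolution of the first equation in (4.2). At the end of the
cycle $\uN\ge(1+c)\theta$ for some $c>0$. Hence one period improves the bound
$N\ge\vartheta\theta$ to $N\ge(1+c)\vartheta\theta$. After finitely many periods,
$N,I\ge\theta$ and $T\le\delta_0$. We then switch to $W_*$.

The prescribed function $W$ and its derivatives have bounds independent of the
lengths of these phases. Step 2 therefore realizes it with $\sigma_0,k_0$
independent of the initial data. This proves (iii).\QED

\head{Remark 4.1.} {\em Spatial targeting is essential.} Suppose $v=v(t)$ and (1.6)
holds. Let $z'=z[r_0(1-z)-a_0W(t)]$ with $z(0)=\max N_0$. Then $z\ge N$, so
$z\ge1-\varepsilon$. Integrating $(\ln z)'$ gives
$a_0\int_0^tW\le r_0\varepsilon t+C$. If $T\to0$ uniformly, then $N,I\le1+o(1)$, and
\[
\liminf_{t\to\infty}\frac1t\ln\|T_j(t)\|_1
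\ge g_j-h_j-\frac{\varepsilon r_0a_j}{a_0}.
\]
Thus a clone which can invade healthy tissue, that is, one with $g_j>h_j$, cannot
be eliminated by a uniform dosage when $\varepsilon$ is small. This holds for every
potency and clearance rate.

\head{Remark 4.2.} {\em Clones cannot be assessed separately.} Let $r_0=d_0=1$,
$d_1=3$, $d_2=1/3$, $g_1=g_2=g$, $a_j\le a_0$ and $h_j\le1$. Each clone alone has
$\Gamma=3-g$, whereas the pair has $\Gamma=\Gamma_0=5/3-g$. For $g=2$, either clone
can be eliminated, but their mixture cannot. For $g=3/2$, the mixture can be
eliminated however small the positive ratios $a_j/a_0$ are.

For constant motilities, (1.8) is a game with four pure treatments. Helly's theorem
in the three-dimensional simplex then shows that $\Gamma$ is the minimum of its
values over all subfamilies of at most four clones.

\head{Remark 4.3.} {\em Formula (1.8) identifies where to treat.} The pulses are
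placed near the points $x$ which occur in a maximizing convex combination. If
$r_0d_j(x_0)/d_0(x_0)>g_j$ for all $j$ at a single point $x_0$, then $\Gamma_0>0$.
Theorem 4.1 then applies to the whole tumor, even if tumor and normal cells have
the same motility outside a small neighborhood of $x_0$.

\sect{5. Conclusion}

We have determined the best exponential rate at which a tumor with several clones
can be eliminated in (1.1)-(1.5) without losing the normal cells, when the dosage,
potency and clearance rate may be chosen. If the game value $\Gamma$ is positive,
it is the supremum of the rates attainable from nearly healthy states. In the
large-tissue limit, integral constraints on the normal and immune cells do not
reduce it. If $\Gamma$ is negative, no dosage succeeds.

The impossibility results hold for every drug. The dosages which approach the bound
are idealized. They use very sharp drug profiles and exponentially small cell
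densities inside the refuge, and the admissible initial tumor in
Theorem 4.1(i)-(ii) may be very small. They are not proposed as clinical schedules.
We have not determined the optimal rate for a fixed drug, under a pointwise safety
switch, or with mutation between clones. When $\Gamma=0$ we exclude exponential
elimination only.

\begin{thebibliography}{99}
\bibitem{AZ} E. Affili and E. Zuazua, Controllability of diffusive Lotka-Volterra
strongly competitive systems under boundary constrained controls, arXiv:2508.00713.
\bibitem{ALV} L. Almeida, A. L\'eculier and N. Vauchelet, Analysis of the ``Rolling
carpet'' strategy to eradicate an invasive species, arXiv:2106.11252.
\bibitem{ASR} F. Ansarizadeh, M. Singh and D. Richards, Modelling of tumor cells
regression in response to chemotherapeutic treatment, Appl. Math. Model. 48 (2017),
96-112.
\bibitem{Ar} D. G. Aronson, Non-negative solutions of linear parabolic equations,
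Ann. Scuola Norm. Sup. Pisa 22 (1968), 607-694.
\bibitem{B} H. Berestycki, O. Diekmann, C. J. Nagelkerke and P. A. Zegeling, Can a
species keep pace with a shifting climate?, Bull. Math. Biol. 71 (2009), 399-429.
\bibitem{DR} L. G. de Pillis and A. Radunskaya, The dynamics of an optimally
controlled tumor model: a case study, Math. Comput. Modelling 37 (2003), 1221-1244.
\bibitem{F} M. Freidlin, Functional Integration and Partial Differential Equations,
Princeton University Press, 1985.
\bibitem{HMP} V. Hutson, K. Mischaikow and P. Pol\'a\v cik, The evolution of
dispersal rates in a heterogeneous time-periodic environment, J. Math. Biol. 43
(2001), 501-533.
\bibitem{J} H. Jiang, Global existence of solutions of an activator-inhibitor
system, Discrete Contin. Dyn. Syst. 14 (2006), 737-751.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and
Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.
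\bibitem{LLW} Y. Li, Y. Lou and Z.-C. Wang, Qualitative properties of the principal
Floquet bundle and their applications, arXiv:2609.26385.
\bibitem{LL} S. Liu and Y. Lou, Classifying the level set of principal eigenvalue
for time-periodic parabolic operators and applications, J. Funct. Anal. 282 (2022),
109338.
\bibitem{LY} X. Liu and H.-M. Yin, On a mathematical model describing
chemotherapeutic drug treatment for tumor cells, arXiv:2602.04025.
\bibitem{MT} K. Masuda and K. Takahashi, Reaction-diffusion systems in the
Gierer-Meinhardt theory of biological pattern formation, Japan J. Appl. Math. 4
(1987), 47-58.
\bibitem{MTY} J. Morgan, B. Q. Tang and H.-M. Yin, Existence, stability and optimal
drug dosage for a reaction-diffusion system arising in a cancer treatment,
arXiv:2408.02227.
\bibitem{PL} A. B. Potapov and M. A. Lewis, Climate and competition: the effect of
moving range boundaries on habitat invasibility, Bull. Math. Biol. 66 (2004),
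975-1008.
\bibitem{Sk} J. G. Skellam, Random dispersal in theoretical populations, Biometrika
38 (1951), 196-218.
\bibitem{SZ} M. Sonego and E. Zuazua, Control of a Lotka-Volterra system with weak
competition, arXiv:2409.20279.
\bibitem{Y} H.-M. Yin, On a mathematical model arising from an optimal
chemotherapeutic drug treatment for tumor cells, arXiv preprint, December 2022.
\end{thebibliography}
\end{document}
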